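\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.2in]{geometry}
\usepackage[colorlinks]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}

\begin{document}
\title{Optimal-Order Bounds on the Failure of the Commutation Principle for Products of Several Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yue's matrix rearrangement inequality shows that certain spectral functions of a product of two positive definite matrices with prescribed eigenvalues are minimized by commuting matrices. For three factors, not even block diagonal matrices of bounded block size suffice, and we determine the order of the loss. In every dimension, $k$ positive definite factors with condition numbers at most $\kappa$ can be replaced by isospectral factors with common diagonal blocks of size at most $d$, so that each log-eigenvalue of the product moves by at most $\min\{1,36k/d\}\log\kappa$. For all $k\ge2$ and $d\ge1$, we construct examples in which an error of $\frac1{10}\min\{1,k/d\}\log\kappa$ is unavoidable. For fixed $k\ge3$ and $1\le q\le2$, the worst-case loss per eigenvalue in minimizing $\sum_i|\log\lambda_i|^q$ is of order $(d^{-1}\log\kappa)^q$.
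\end{abstract}

\section{Introduction}

By the Hardy-Littlewood-P\'olya inequality~\cite{HLP}, the sum $\sum_i u_iv_i$ is smallest when the entries of $u$ and $v$ are oppositely ordered and largest when they are similarly ordered. Yue gave the following matrix version, in which $\lambda_i(X)$ is the $i$-th largest eigenvalue of $X$ and $S_f(X)=\sum_i f(\lambda_i(X))$.

\begin{thm}[{Yue~\cite[Theorem~3]{Yue}}]\label{thm:Yue}
Let $f:(0,\infty)\to\RR$ be differentiable with $sf'(s)$ nondecreasing. Then all positive definite $A,B\in\RR^{n\times n}$ satisfy
\[
\sum_{i=1}^n f\big(\lambda_i(A)\lambda_{n-i+1}(B)\big)\le S_f\big(B^{1/2}AB^{1/2}\big)\le\sum_{i=1}^n f\big(\lambda_i(A)\lambda_i(B)\big).
\]
\end{thm}

The hypothesis says that $x\mapsto f(e^x)$ is convex, and the theorem can also be deduced from the Gel'fand-Naimark log-majorization~\cite[Section~III.4]{Bhatia}. Yue proves it as a \emph{commutation principle}: when the spectra of the factors are fixed, both extremes are attained by diagonal matrices.

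We ask how much of this principle survives for more factors. For a tuple $A=(A_1,\dots,A_k)$ of positive definite matrices, put
\[
P(A)=A_k^{1/2}\cdots A_2^{1/2}A_1A_2^{1/2}\cdots A_k^{1/2}.
\]
The upper bound extends to $P(A)$ by the classical inequalities for singular values of products. The lower bound does not. The familiar additive obstruction is that three rank-one projections in the plane can sum to $\frac32I$, which commuting projections cannot do. This example leaves open whether small noncommuting blocks are enough.

Call $A'$ a \emph{rearrangement} of $A$ if each $A_j'$ is symmetric and has the same eigenvalues as $A_j$. Call it a \emph{$d$-block rearrangement} if, moreover, $A_1',\dots,A_k'$ are block diagonal for one common partition of the coordinates into sets of size at most $d$. The case $d=1$ is the rearrangement of vectors, and $d=n$ imposes no restriction. Our first result is a lower bound for every $d$.

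\begin{thm}\label{thm:three}
Let $d\ge1$, $\kappa>1$ and $n=12d$. There is a triple $A$ of $n\times n$ positive definite matrices, with condition numbers at most $\kappa$ and $P(A)=I$, that has the following property. If $x\mapsto f(e^x)$ is convex and minimized at $0$, then every $d$-block rearrangement $A'$ of $A$ satisfies
\[
S_f(P(A'))\ge n\min\big\{f(\kappa^{1/(12d)}),\,f(\kappa^{-1/(12d)})\big\}.
\]
\end{thm}

The minimum over all rearrangements is $nf(1)$. Every $f$ in Theorem~\ref{thm:Yue} can be brought to the required form by subtracting $f'(1)\log s$, which does not change $S_f(P(A'))$ here.

Our main theorem shows that the exponent $1/(12d)$ has the right order. It needs no function $f$ and applies to every tuple, optimal or not.

\begin{thm}\label{thm:upper}
Let $k\ge2$ and $d\ge1$, and let $A_1,\dots,A_k\in\RR^{n\times n}$ be positive definite with condition numbers $\kappa_1,\dots,\kappa_k$. Then some $d$-block rearrangement $A'$ of $A$ satisfies
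\[
\max_{i}\left|\log\frac{\lambda_i(P(A'))}{\lambda_i(P(A))}\right|\le\min\bigg\{\max_j\log\kappa_j,\ \frac{36}{d}\sum_{j=1}^k\log\kappa_j\bigg\}.
\]
\end{thm}

This bound is independent of $n$. Up to an absolute constant, its dependence on $k$ and $d$ is optimal in the whole range of both parameters.

\begin{thm}\label{thm:lower}
Let $k\ge2$, $d\ge1$ and $\kappa>1$. For some $n$ there are positive definite $A_1,\dots,A_k\in\RR^{n\times n}$, each with condition number $\kappa$, such that every $d$-block rearrangement $A'$ of $A$ satisfies
\[
\max_{i}\left|\log\frac{\lambda_i(P(A'))}{\lambda_i(P(A))}\right|\ge\frac1{10}\min\Big\{1,\frac kd\Big\}\log\kappa.
\]
\end{thm}

Several earlier lines of work are close to these results. The possible spectra of $P(A)$ are described by the solution of Horn's problem and its multiplicative form~\cite{Kl98,KT99,Kl00,AMW}. Irreducible tuples of arbitrarily large order with bounded integer spectra and scalar sum occur in the theory of sums of projections~\cite{KRS}, so the point of Theorem~\ref{thm:three} is its rate. The case $d=1$ belongs to the subject of bottleneck assignment and joint mixability~\cite{Hsu,WW}, and the first bound in Theorem~\ref{thm:upper} follows from an exchange argument of the kind used there.

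Approximation of limiting Horn triples by finite ones is studied in~\cite{BL,JM}. That approximation is in distribution and may alter the spectra of the summands. Theorem~\ref{thm:upper} keeps the spectrum of each factor exactly and controls every eigenvalue of the product. We know of no earlier bound of this type that tends to zero as $d\to\infty$ uniformly in $n$. The theorem concerns spectra only: matrices themselves can be far from all reducible matrices~\cite{HS}.

The proof of Theorem~\ref{thm:upper} uses the honeycombs of Knutson and Tao. From their proof of the saturation theorem~\cite{KT99} we take the ideas of reading a degenerate edge as a crossing and of deforming cycles until a forest remains. The new step is Lemma~\ref{lem:split}, which breaks a tree carrying $N$ eigenvalues into pieces of size at most $5N/6$ while moving each eigenvalue by only $O(1/N)$.

Section~\ref{sec:aux} collects the quoted results and sets up the combinatorial model. Section~\ref{sec:main} proves Theorems~\ref{thm:three}--\ref{thm:lower} and a faster rate for the optimal values of smooth functions. Section~\ref{sec:app} gives applications to affine-invariant distances and to trace inequalities.

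\subsection{Notation}
All matrices are real, and $\PP_n$ is the set of $n\times n$ positive definite matrices. The spread of $x\in\RR^n$ is $\spr(x)=\max_ix_i-\min_ix_i$. For $\alpha^1,\dots,\alpha^k\in\RR^n$, let $\cH=\cH(\alpha^1,\dots,\alpha^k)$ be the set of vectors that list, in any order, the eigenvalues of a sum $X_1+\dots+X_k$ of symmetric matrices $X_j$ with eigenvalues $\alpha^j$. Let $\cH_d\subseteq\cH$ be the subset obtained when the $X_j$ have common diagonal blocks of size at most $d$. We write
\[
D=\max_j\spr(\alpha^j),\qquad \Delta=\sum_{j=1}^k\spr(\alpha^j).
\]

\section{Auxiliary Results}\label{sec:aux}

We quote three results. The first converts products into sums.

\begin{prop}[{Klyachko~\cite{Kl00}; real case in~\cite[Theorem~4.2]{AMW}}]\label{prop:mult}
We have $\gamma\in\cH(\alpha^1,\dots,\alpha^k)$ if and only if there are $G_j\in\RR^{n\times n}$ with singular values $\exp(\alpha^j_i/2)$ such that $G_k\cdots G_1$ has singular values $\exp(\gamma_i/2)$.
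\end{prop}

Successive polar decompositions, starting from the left, give $G_k\cdots G_1=R_k\cdots R_1U$, where $U$ is orthogonal and $R_j\in\PP_n$ has the singular values of $G_j$. The squared singular values of this product are the eigenvalues of $P(R_1^2,\dots,R_k^2)$. Applying Proposition~\ref{prop:mult} in each block, with $\alpha^j=\log\lambda(A_j)$, we obtain, up to the order of the entries,
\begin{equation}\label{eq:transfer}
\cH_d=\big\{\log\lambda(P(A')):\ A'\text{ is a $d$-block rearrangement of }A\big\}.
\end{equation}
It therefore suffices to work with sums. Multiplying all $\alpha^j$ by a positive constant multiplies $\cH_d$ by that constant.

The second result is a consequence of the solution of Horn's problem, since all of Horn's triples satisfy~\eqref{eq:index}.

\begin{prop}[{\cite{Kl98,KT99}; see~\cite[Theorems~1 and~3]{Fulton}}]\label{prop:Horn}
Let $\alpha,\beta,\gamma\in\RR^n$ be nonincreasing, with $\sum_i\gamma_i=\sum_i\alpha_i+\sum_i\beta_i$. Suppose that $\sum_{l\in K}\gamma_l\le\sum_{i\in I}\alpha_i+\sum_{j\in J}\beta_j$ whenever $I,J,K\subset\{1,\dots,n\}$ have a common size $r<n$ and
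\begin{equation}\label{eq:index}
\sum_{i\in I}i+\sum_{j\in J}j=\sum_{l\in K}l+\frac{r(r+1)}2.
\end{equation}
Then $\gamma\in\cH(\alpha,\beta)$.
\end{prop}

For the third result, consider the plane $\Pi=\{(a,b,c)\in\RR^3:a+b=c\}$ and the vectors
\[
\delta_a=(0,1,1),\qquad\delta_b=(-1,0,-1),\qquad\delta_c=(1,-1,0)
\]
in it. We call $a,b,c$ \emph{colors}. The three vectors sum to zero, any two are independent, and the $e$-coordinate of $\delta_e$ vanishes for each color $e$.

A \emph{honeycomb} is a finite collection of segments and rays in $\Pi$, with repetitions allowed, that satisfies two conditions. First, each segment is parallel to some $\delta_e$, and each ray points in some direction $+\delta_e$. Second, at every point, the vectors $\pm\delta_e$ that lead away from it along the pieces sum to zero. The \emph{boundary values of color $e$} are the $e$-coordinates of the rays in direction $\delta_e$. This is the definition in~\cite{KT01} with the sign of the third coordinate reversed.

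\begin{prop}[{Knutson and Tao~\cite[Theorem~1]{KT01}; real case by~\cite[Theorem~3]{Fulton}}]\label{prop:KT}
We have $\gamma\in\cH(\alpha,\beta)$ if and only if there is a honeycomb whose boundary values of colors $a,b,c$ are the entries of $\alpha,\beta,\gamma$, respectively.
\end{prop}

We need a version of honeycombs that ignores crossings. A \emph{web} is a finite graph, not necessarily planar or simple, whose vertices are of two kinds, \emph{merges} and \emph{splits}. Each vertex $v$ carries a point $p(v)\in\Pi$ and meets exactly one edge of each color. An edge of color $e$ is either a \emph{leg}, which is attached to a merge and has one free end, or an \emph{inner edge}, which joins a merge $v$ to a split $w$ and satisfies
\begin{equation}\label{eq:length}
p(w)-p(v)=\ell\,\delta_e,\qquad\ell\ge0.
\end{equation}
We call $\ell$ its \emph{length}. The \emph{value} of an edge of color $e$ is the $e$-coordinate of the vertices that it meets.

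A \emph{network} with \emph{inputs} $\alpha^1,\dots,\alpha^k$ and \emph{outputs} $\gamma$ consists of webs $W_2,\dots,W_k$ and, for $2\le j<k$, a value-preserving bijection from the $c$-legs of $W_j$ to the $a$-legs of $W_{j+1}$. We require that the $a$-legs of $W_2$ have values $\alpha^1$, the $b$-legs of $W_j$ have values $\alpha^j$, and the $c$-legs of $W_k$ have values $\gamma$. We view a network as one graph, by fusing each matched pair of legs into an edge and placing a leaf at each remaining free end. A network is \emph{reduced} if all inner edges of its webs have positive length.

\begin{lem}\label{lem:network}
We have $\gamma\in\cH$ if and only if there is a network with inputs $\alpha^1,\dots,\alpha^k$ and outputs $\gamma$. If such a network is a forest in which each tree has at most $d$ outputs, then $\gamma\in\cH_d$.
\end{lem}

\begin{proof}
Given a web, draw each inner edge as a segment, and draw each leg of color $e$ at $v$ as the ray from $p(v)$ in direction $\delta_e$. Since $\delta_a+\delta_b+\delta_c=0$, the result is a honeycomb whose boundary values are the values of the legs.

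Conversely, take a honeycomb. Let $\rho_e(p)$ be the jump in its multiplicity as one passes through $p$ along the line in direction $\delta_e$. The balance condition reads $\sum_e\rho_e(p)\delta_e=0$, so the three jumps have a common value $\rho(p)$. Place $\rho(p)$ merges at $p$ if $\rho(p)>0$, and $-\rho(p)$ splits if $\rho(p)<0$. Along each line in direction $\delta_e$, the multiplicity starts at zero and stays nonnegative. Hence the splits on the line can be joined to distinct earlier merges by edges of color $e$. Giving legs to the remaining merges produces a web with the required leg values.

By Proposition~\ref{prop:KT}, this proves the first assertion for $k=2$. In general, apply it to each sum $(X_1+\dots+X_{j-1})+X_j$. Realizations of consecutive sums fit together after an orthogonal conjugation.

For the second assertion, note that in any web the number of legs of each color is the number of merges minus the number of splits. The part of $W_j$ lying in a given tree is itself a web. Thus a tree with $N$ outputs has exactly $N$ inputs from each $\alpha^j$ and is itself a network. Realize each tree by matrices of order $N$ and take the direct sum.
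\end{proof}

We shall modify networks by two operations.

\medskip\noindent\emph{Changing the flow.}
Orient the $a$- and $b$-edges into merges and out of splits, and the $c$-edges out of merges and into splits. The equation $a+b=c$ says that the values form a real flow, conserved at every merge and split. Conversely, any such flow defines points $p(v)\in\Pi$. For an inner edge of color $e$, the vector $p(w)-p(v)$ lies in $\Pi$ and has zero $e$-coordinate, so it equals $\ell\delta_e$ with $\ell$ linear in the flow. The flow defines a network exactly when all these $\ell$ are nonnegative.

In a tree, fix the inputs and change the outputs by a vector $u$ with $\sum_iu_i=0$. This extends uniquely to a change of the flow. The value of an edge changes by
\begin{equation}\label{eq:cut}
\sum_{i\in R}u_i,\qquad\text{where $R$ is the set of outputs on the head side of the edge.}
\end{equation}

\medskip\noindent\emph{Cancellation.}
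Suppose that an inner edge joining a merge $v$ to a split $w$ has length zero, so that $p(v)=p(w)$. Delete $v$, $w$ and all edges between them. For each remaining color, splice the edge of that color at $v$ with the one at $w$. These two edges have the same value. The spliced edge is either a leg or an inner edge whose length is the sum of their lengths. We obtain a network with the same inputs and outputs and two fewer vertices.

In a tree, deleting $v$ and $w$ leaves four branches, which are rejoined in two pairs. Thus cancellation produces two trees. Each arises from a subtree of the old tree by replacing a three-edge path through $v$ and $w$ with a single edge. The first and last edges of that path point the same way. Each new tree $\mathcal T$ therefore has the following properties.
\begin{itemize}
\item[(C1)] Every edge of $\mathcal T$ has a \emph{predecessor} in the old tree, namely itself or one of the two edges spliced to form it. The predecessor has the same value and divides the leaves of $\mathcal T$ into the same head side and tail side.
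\item[(C2)] If an old edge divides the leaves of $\mathcal T$ into two nonempty sets, then some edge of $\mathcal T$ divides them in the same way.
\end{itemize}

The next lemma confines the value of each edge to a fixed interval.

\begin{lem}\label{lem:range}
Suppose that the entries of $\alpha^j$ lie in a compact interval $J_j$ for each $j$. In a reduced network, the edges of $W_j$ of colors $a$, $b$ and $c$ have values in
\[
J_1+\dots+J_{j-1},\qquad J_j\qquad\text{and}\qquad J_1+\dots+J_j,
\]
respectively.
\end{lem}

\begin{proof}
We first show that every edge of color $e$ in $W_j$ has a value between the values of two $e$-legs of $W_j$. Choose another color $e'$. Starting from the given edge, walk alternately along $e$-edges from merges to splits and along $e'$-edges from splits to merges. By~\eqref{eq:length}, each step adds a positive multiple of $\delta_e$ or of $-\delta_{e'}$ to the position, so no vertex is repeated. Splits have no legs, so the walk ends at an $e$-leg. The $e$-coordinate of $\delta_{e'}$ is $1$ for one choice of $e'$ and $-1$ for the other. Hence the $e$-coordinate is nonincreasing along one walk and nondecreasing along the other, as required.

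The lemma now follows by induction on $j$, using $c=a+b$ at each vertex.
\end{proof}

These intervals agree on fused legs, and an edge has the same interval as its predecessor. With $J_j=[\min_i\alpha^j_i,\max_i\alpha^j_i]$, each interval has length at most $\Delta$.

The following lemma is a version for several summands of the acyclicity result in~\cite{KT99}.

\begin{lem}\label{lem:forest}
Every $\gamma\in\cH$ is the output vector of a reduced network with inputs $\alpha^1,\dots,\alpha^k$ that is a forest.
\end{lem}

\begin{proof}
Among the networks with these inputs and outputs, choose one with the fewest vertices. It is reduced, since otherwise we could cancel an edge. Suppose that it contains a cycle. Add $t$ times a unit circulation around the cycle to the flow. The inputs and outputs stay fixed, while the values on the cycle are unbounded as $t\to\infty$. By Lemma~\ref{lem:range}, there is a first $t>0$ at which some length vanishes. Cancelling that edge contradicts minimality.
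\end{proof}

The last auxiliary result treats diagonal matrices.

\begin{lem}\label{lem:diagonal}
For every $\gamma\in\cH$ there is $\gamma'\in\cH_1$ with $\|\gamma'-\gamma\|_\infty\le D$.
\end{lem}

\begin{proof}
We may assume that $D>0$ and that $\gamma$ is nonincreasing. For any orderings of the entries of $\alpha^1,\dots,\alpha^k$, let $\gamma'$ be the sum of the resulting vectors, and set $F_i=\sum_{l\le i}(\gamma'_l-\gamma_l)$. Then $F_0=F_n=0$. By Ky Fan's inequalities, all $F_i$ are nonnegative when every $\alpha^j$ is nonincreasing. Among the orderings with all $F_i\ge0$, choose one that minimizes $\sum_iF_i$.

Let $i$ be the first index at which $F$ is maximal, and suppose that $F_i\ge D$. Then $0<i<n$ and
\[
\gamma_i'-\gamma_i=F_i-F_{i-1}>0\ge F_{i+1}-F_i=\gamma'_{i+1}-\gamma_{i+1}.
\]
Hence $\gamma'_i>\gamma'_{i+1}$, so entry $i$ exceeds entry $i+1$ in some summand. Swapping these two entries lowers $F_i$ by an amount in $(0,D]$ and changes no other $F_l$, a contradiction. Thus $0\le F_l<D$ for all $l$, and $|\gamma'_l-\gamma_l|=|F_l-F_{l-1}|\le D$.
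\end{proof}

\section{Main Results}\label{sec:main}

We begin with the upper bound. Moving many outputs of a tree slightly forces a large change of flow through a central edge. Lemma~\ref{lem:range} limits that change, so the tree must break. A single break may detach very little and may destroy the central edge, so we have to control a whole sequence of breaks.

\begin{lem}\label{lem:split}
Suppose that a reduced network is a tree with $N\ge2$ outputs, and that the spreads of its input vectors sum to at most $\Delta$. Then there is a reduced forest with the same inputs such that each of its trees has at most $5N/6$ outputs and each output has moved by at most $6\Delta/N$.
\end{lem}

\begin{proof}
Some edge divides the outputs into sets $S$ and $T$ with $|S|,|T|\ge N/3$. Otherwise, draw an arrow on each edge toward the side with more than $2N/3$ outputs. Some node has no outgoing arrow. It cannot be a leaf, because $1\le2N/3$. It cannot have degree three, because its three branches would each contain fewer than $N/3$ outputs. This is a contradiction.

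We now move the outputs in rounds. At the start of each round there is an \emph{active} tree. It is reduced, has more than $5N/6$ outputs, and has an edge separating the set $S'$ of its outputs in $S$ from the set $T'$ of its outputs in $T$. In particular, $S'$ and $T'$ are nonempty. The first active tree is the given one.

Put $\mu=\min\{|S'|,|T'|\}$. Keep the inputs fixed and move the outputs of the active tree with velocities
\[
u_i=\frac{\mu}{|S'|}\quad(i\in S'),\qquad u_i=-\frac{\mu}{|T'|}\quad(i\in T').
\]
These sum to zero and satisfy $|u_i|\le1$. By~\eqref{eq:cut}, the value of the separating edge changes at speed $\mu>0$. By Lemma~\ref{lem:range}, some length therefore vanishes after a finite time. End the round at the first such time, and cancel edges until the forest is reduced.

If no tree has more than $5N/6$ outputs, stop. Otherwise, the unique such tree meets both $S$ and $T$. By (C2), applied to each cancellation, it still has a separating edge, and it becomes the active tree. Every round deletes vertices, so the process stops.

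Each output moves at speed at most $1$. It remains to show that the total duration $\tau$ of the rounds is at most $6\Delta/N$.

Let $S''$ and $T''$ be the two output sets of the active tree in the \emph{last} round, and choose an edge separating them. Assume that $S''$ lies on its head side; in the other case all velocities of edge values below change sign. Following predecessors backward, we select one edge of the active tree in every round. By (C1), the value of the selected edge is a continuous function of time on $[0,\tau]$. By Lemma~\ref{lem:range} and continuity, it stays in one interval of length at most $\Delta$.

Consider any round, with its sets $S',T'$ and its number $\mu$. By (C1), the set $R$ of outputs on the head side of the selected edge contains $S''$ and is disjoint from $T''$. Since $\sum_{i\in S'}u_i=\mu$ and $|u_i|\le1$, the velocity of its value is
\[
\sum_{i\in R}u_i\ge\mu-|S'\setminus S''|-|T'\setminus T''|.
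\]
We also have $\mu\ge N/3-|S\setminus S'|-|T\setminus T'|$. Combining the two estimates gives
\[
\sum_{i\in R}u_i\ge\frac N3-\big(N-|S''|-|T''|\big)>\frac N6.
\]
This holds in every round. Hence $\tau N/6\le\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\alpha^j=\log\lambda(A_j)$ and $\gamma=\log\lambda(P(A))$. Then $\gamma\in\cH$ and $\spr(\alpha^j)=\log\kappa_j$. Represent $\gamma$ by a reduced forest, using Lemma~\ref{lem:forest}. Apply Lemma~\ref{lem:split} repeatedly to trees with more than $d$ outputs until none is left.

A given output takes part in applications to trees of sizes $N_1>\dots>N_t>d$, where $N_{s+1}\le\frac56N_s$. Its total displacement is at most
\[
\sum_{s=1}^t\frac{6\Delta}{N_s}\le\frac{6\Delta}{d}\sum_{s\ge0}\Big(\frac56\Big)^s=\frac{36\Delta}{d}.
\]
By Lemma~\ref{lem:network}, the final output vector $\gamma'$ lies in $\cH_d$. The inputs never change, and different trees are never joined. Thus
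\begin{equation}\label{eq:round}
\|\gamma'-\gamma\|_\infty\le\frac{36\Delta}d\qquad\text{and}\qquad\sum_{i\in R}(\gamma'_i-\gamma_i)=0
\end{equation}
for the output set $R$ of each tree of the initial forest.

Lemma~\ref{lem:diagonal} gives the alternative bound $D$. Sorting two vectors does not increase their $\ell^\infty$ distance, so the theorem follows from~\eqref{eq:transfer}.
\end{proof}

For the matching lower bound, we force many summands into one block and then show that this block must be large.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By~\eqref{eq:transfer} and scaling, it suffices to give an additive example in which all spreads equal $1$. Put
\[
r=k-1,\qquad s=\lfloor2d/r\rfloor+1,\qquad h=\frac1{2s},\qquad n=rs+1.
\]
Let $X_1$ have the simple eigenvalue $1$ and the eigenvalues $l/s$ for $0\le l<s$, each with multiplicity $r$.

We use the converse of the interlacing theorem~\cite[Section~4.3]{HJ}: if a symmetric matrix has eigenvalues $x_i$ and $y_1\ge x_1\ge y_2\ge x_2\ge\cdots$, then adding a suitable matrix $vv^\top$ gives eigenvalues $y_i$. Apply it on the invariant subspace spanned by the top eigenvector and one eigenvector for each $l/s$. It allows us to raise the top eigenvalue by $1/2$ and one copy of each $l/s$ by $h$. The trace increases by $1/2+sh=1$, so $vv^\top$ is a projection.

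Doing this $r$ times gives rank-one projections $X_2,\dots,X_k$ such that the sorted spectrum $\gamma$ of $\sum_jX_j$ consists of $1+r/2$ and of the numbers $l/s+h$, each with multiplicity $r$.

Suppose that a $d$-block rearrangement $X'$ satisfies $\|\lambda(\sum_jX_j')-\gamma\|_\infty<h$. Each of the projections $X_2',\dots,X_k'$ is supported on a single block. Let $B$ be a block on which the sum attains its largest eigenvalue, and let $m$ of the projections be supported on $B$. Then
\[
1+m>1+\frac r2-h\ge1+\frac{r-1}2,
\]
so $m\ge r/2$.

Each number $l/s$ is at distance at least $h$ from every entry of $\gamma$, so it is not an eigenvalue of $\sum_jX_j'$. Outside $B$, this sum differs from $X_1'$ by a matrix of rank at most $r-m$. Hence $l/s$ has multiplicity at most $r-m$ as an eigenvalue of $X_1'$ outside $B$, and multiplicity at least $m$ inside $B$. This holds for all $s$ values of $l$, so $|B|\ge ms\ge rs/2>d$, a contradiction.

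The error is therefore at least $h$. Since $r\ge k/2$,
\[
h\ge\frac{r}{4d+2r}\ge\frac{k}{8d+2k}\ge\frac1{10}\min\Big\{1,\frac kd\Big\}.\qedhere
\]
\end{proof}

In Theorem~\ref{thm:three}, the point that resists approximation must be the minimizer itself. Here the obstruction is arithmetic.

\begin{proof}[Proof of Theorem~\ref{thm:three}]
For $1\le i\le n=12d$, set
\[
\alpha_i=\Big\lfloor\frac{n-i+d+1}{2d}\Big\rfloor,\qquad
\beta_i=\Big\lfloor\frac{n-i}{2d}\Big\rfloor,\qquad
\gamma_i=\beta_i+3+\frac1{2d}.
\]
These vectors are nonincreasing, with spreads at most $6$, $5$ and $5$. We have $\sum_i\beta_i=30d$. Increasing all $n$ numerators by one increases the sum by $6$, so $\sum_i\alpha_i=36d+6$. Hence $\sum_i\gamma_i=66d+6=\sum_i\alpha_i+\sum_i\beta_i$.

Each $x\in\{\alpha,\beta,\gamma\}$ can be written as
\[
x_i=\bar x+\frac1{2d}\Big(\frac{n+1}2-i\Big)+\varepsilon_i,\qquad\sum_i\varepsilon_i=0,\qquad\spr(\varepsilon)\le1,
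\]
where $\bar x$ is its mean. For every set $I$ of size $r$,
\[
\Big|\sum_{i\in I}\varepsilon_i\Big|=\frac1n\Big|\sum_{i\in I}\sum_{l\notin I}(\varepsilon_i-\varepsilon_l)\Big|\le\frac{r(n-r)}n.
\]
Since $\bar\alpha+\bar\beta=\bar\gamma$, any sets $I,J,K$ of size $r$ that obey~\eqref{eq:index} satisfy
\[
\sum_{i\in I}\alpha_i+\sum_{j\in J}\beta_j-\sum_{l\in K}\gamma_l\ge\frac1{2d}\cdot\frac{r(n-r)}2-\frac{3r(n-r)}n=0.
\]
Proposition~\ref{prop:Horn} gives $\gamma\in\cH(\alpha,\beta)$, and therefore $0\in\cH(\alpha,\beta,-\gamma)$.

Now take symmetric matrices with eigenvalues $\alpha,\beta,-\gamma$ and common diagonal blocks of size at most $d$. On a block of size $\nu$, the mean eigenvalue of their sum is $z/\nu-1/(2d)$ for some integer $z$. This is at most $-1/(2d)$ if $z\le0$, and at least $1/(2d)$ if $z\ge1$.

Scale the three spectra by $\frac16\log\kappa$ and apply~\eqref{eq:transfer}. We obtain a triple $A$ with condition numbers at most $\kappa$ and $P(A)=I$. For every $d$-block rearrangement $A'$, taking determinants shows that the mean log-eigenvalue of each block of $P(A')$ has absolute value at least $(\log\kappa)/(12d)$. The convex function $f(e^x)$ is nonincreasing for $x\le0$ and nondecreasing for $x\ge0$. Jensen's inequality in each block now gives the claim.
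\end{proof}

For optimal values of smooth functions, the error is smaller than Theorem~\ref{thm:upper} suggests. Let $m_d(f;A)$ and $M_d(f;A)$ be the minimum and maximum of $S_f(P(A'))$ over the $d$-block rearrangements of $A$. Thus $m_n$ and $M_n$ are the extremes over all rearrangements. The next theorem replaces the monotonicity of $sf'(s)$ by a continuity condition. As in~\cite{Yue}, the proof uses first-order optimality.

\begin{thm}\label{thm:smooth}
Let $1<q\le2$, and let $f:(0,\infty)\to\RR$ be differentiable with
\[
|sf'(s)-tf'(t)|\le L\,|\log s-\log t|^{q-1}\qquad(s,t>0).
\]
For $A$ and $d$ as in Theorem~\ref{thm:upper}, both $m_d(f;A)-m_n(f;A)$ and $M_n(f;A)-M_d(f;A)$ are at most
\[
\frac{nL}{q}\bigg(\frac{36}d\sum_{j=1}^k\log\kappa_j\bigg)^q.
\]
\end{thm}

\begin{proof}
Put $\varphi(x)=f(e^x)$ and $\alpha^j=\log\lambda(A_j)$. Let $\gamma$ minimize $\sum_i\varphi(\gamma_i)$ over the compact set $\cH$, and represent $\gamma$ by a reduced forest. All lengths are positive, so every sufficiently small zero-sum change of the outputs of one tree stays in $\cH$. By minimality, $\varphi'(\gamma_i)$ is constant over the outputs of each tree.

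Choose $\gamma'\in\cH_d$ as in~\eqref{eq:round}. Then $\sum_i\varphi'(\gamma_i)(\gamma_i'-\gamma_i)=0$. The hypothesis gives $|\varphi(x+y)-\varphi(x)-\varphi'(x)y|\le L|y|^q/q$, so
\[
\sum_i\varphi(\gamma_i')-\sum_i\varphi(\gamma_i)\le\frac{nL}q\Big(\frac{36\Delta}d\Big)^q.
\]
By~\eqref{eq:transfer}, this is the bound for the minimum. For the maximum, replace $f$ by $-f$.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Affine-Invariant Distances}

Let $f_q(s)=|\log s|^q$ with $q\ge1$. Then $S_{f_q}(Q)^{1/q}$ is the affine-invariant distance from $I$ to $Q\in\PP_n$ considered in~\cite[Section~4.2]{Yue}. The points
\[
I,\quad A_k,\quad P(A_{k-1},A_k),\quad\dots,\quad P(A_1,\dots,A_k)
\]
are the vertices of a broken geodesic in $\PP_n$. The relative eigenvalues of consecutive vertices are the eigenvalues of $A_k,\dots,A_1$. Minimizing $S_{f_q}$ over rearrangements therefore asks how nearly such a path can close up. A $d$-block rearrangement confines the path to a product of cones $\PP_\nu$ with $\nu\le d$. For two sides, Theorem~\ref{thm:Yue} shows that this costs nothing. For more sides, the cost is as follows.

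\begin{coro}\label{coro:distance}
Let $k\ge3$, $d\ge1$, $\kappa>1$ and $1\le q\le2$. Then
\[
\Big(\frac{\log\kappa}{12d}\Big)^q\le\sup_{n,A}\frac{m_d(f_q;A)-m_n(f_q;A)}n\le2\Big(\frac{36k\log\kappa}d\Big)^q,
\]
where the supremum runs over all $n$ and all $A\in\PP_n^k$ with condition numbers at most $\kappa$.
\end{coro}

\begin{proof}
For the lower bound, append $k-3$ identity matrices to the triple in Theorem~\ref{thm:three}. For $q=1$, the upper bound follows by applying Theorem~\ref{thm:upper} to a minimizing rearrangement. For $q>1$, the derivative of $|x|^q$ is H\"older continuous with exponent $q-1$ and constant at most $2q$, so Theorem~\ref{thm:smooth} applies.
\end{proof}

In particular, the power of $d$ in Theorem~\ref{thm:smooth} is optimal for each $k\ge3$ and each $q\in(1,2]$, even among the functions allowed in Theorem~\ref{thm:Yue}.

\subsection{Testing Trace Inequalities in Bounded Dimension}

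Theorem~\ref{thm:upper} preserves the spectra of the factors and controls each eigenvalue of the product. It therefore transfers trace inequalities from small to large matrices with no continuity assumption. For instance, the functions below may count the eigenvalues above given thresholds.

\begin{coro}\label{coro:test}
Let $k\ge2$, $d\ge1$ and $f,g_1,\dots,g_k:(0,\infty)\to\RR$, with $f$ nondecreasing. Suppose that
\begin{equation}\label{eq:small}
S_f(P(A))\le\sum_{j=1}^kS_{g_j}(A_j)
\end{equation}
for all positive definite tuples of order at most $d$. Then, for every $n$ and every $A\in\PP_n^k$,
\[
S_f\big(K^{-36/d}P(A)\big)\le\sum_{j=1}^kS_{g_j}(A_j),
\]
where $K$ is the product of the condition numbers of the $A_j$. For $k=3$ and every $d$, this assertion becomes false if $36$ is replaced by a constant $c\in[0,1/64)$.
\end{coro}

\begin{proof}
Take $A'$ from Theorem~\ref{thm:upper}, apply~\eqref{eq:small} to each of its blocks, and add. The first assertion follows because $K^{-36/d}\lambda_i(P(A))\le\lambda_i(P(A'))$ for all $i$.

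For the second, put $\eta=1/(2d)$, $\Lambda_1=\Lambda_2=\ZZ$ and $\Lambda_3=\ZZ-\eta$, and define
\[
f(e^x)=x-|x|,\qquad g_j(e^x)=x-\eta/3+\dist(x,\Lambda_j).
\]
The function $f$ is nondecreasing. For a triple of order $\nu\le d$, let $\tau=\log\det P(A)$ and $E=\sum_{i,j}\dist(\log\lambda_i(A_j),\Lambda_j)$. Then $\tau$ lies within $E$ of $\ZZ-\nu\eta$. Since $\nu\eta\le1/2$, we get $|\tau|\ge\nu\eta-E$. Hence
\[
S_f(P(A))\le\tau-|\tau|\le\tau-\nu\eta+E=\sum_jS_{g_j}(A_j),
\]
which is~\eqref{eq:small}.

Now take the triple constructed for Theorem~\ref{thm:three} with $\kappa=e^6$. It has $P(A)=I$, $\log K\le16$ and $\sum_jS_{g_j}(A_j)=-n\eta$. For $0\le c<1/64$,
\[
S_f(K^{-c/d}I)=-\frac{2nc}d\log K\ge-\frac{32nc}d>-n\eta.\qedhere
\]
\end{proof}

\section{Conclusion}

The commutation principle behind the lower matrix rearrangement inequality fails for three factors, and no bounded block size restores it. What remains is an approximate principle that holds in every dimension. For $k$ positive definite factors with condition numbers at most $\kappa$, blocks of size $d$ reproduce the log-spectrum of the product with worst-case error of order $\min\{1,k/d\}\log\kappa$.

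We have not determined the best absolute constants. We also do not know whether the factor $k$ can be removed from Corollary~\ref{coro:distance}. Theorem~\ref{thm:lower} shows that it is needed for general spectra, but the spectrum constructed there need not minimize a function of the kind in Theorem~\ref{thm:Yue}.

\end{document}
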